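\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage{babel}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\Max}{\operatorname{Max}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\E{{\mathcal E}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Finiteness of Optimal Synthesis on Lie Groups\\
with Two-Dimensional Coadjoint Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Left-invariant optimal control problems with fixed time, compact convex subanalytic
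control set and continuous convex subanalytic cost are studied. If the coadjoint orbits
of the group have dimension at most two, then every bounded subanalytic family of such
problems is shown to have its value function and an optimal synthesis in the o-minimal
log-exp category. In particular, sub-Riemannian spheres on these groups, and the cut locus
inside any ball, consist of finitely many analytic strata. On every other connected Lie
group some such family has a value function that is not log-exp. Integrability cannot
replace the condition on the orbits: a superintegrable 7-dimensional Carnot group is
exhibited whose spheres and cut locus belong to no o-minimal structure.
\end{abstract}

\section{Introduction}
Let $G$ be a connected Lie group of dimension $n$ with Lie algebra $L$. We write $qu$ and
$uq$ for the left and right translates of $u\in L$ to $q\in G$. A nonempty compact convex
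set $K\subset L$ and a continuous convex function $\varphi:K\to\R$ define the
left-invariant optimal control problem
\begin{align}
&\dot q=qu,\qquad u\in K,\qquad q(0)=\Id, \label{sys}\\
&q(1)=q_1,\qquad \int_0^1\varphi(u)\,dt\to\min. \label{cost}
\end{align}
The endpoints $q(1)$ of trajectories of~\eqref{sys} form the attainable set $A(K)$. For
$q_1\in A(K)$ the minimum $V(q_1)$ is attained, by Filippov's theorem. An optimal
synthesis is a map that assigns an optimal trajectory to each $q_1\in A(K)$.

The basic example is a left-invariant sub-Riemannian (SR) structure, i.e., a subspace
$\Delta$ that generates $L$, with an inner product $g$. Let $d(q)$ be the SR distance from
$\Id$ to $q$. If $K=\{u\in\Delta\mid g(u,u)\le R^2\}$ and $\varphi(u)=g(u,u)$, then $A(K)$
is the ball $B_R=\{d\le R\}$, $V=d^2$, and the optimal trajectories are the SR minimizers
of constant speed. The Maxwell set $\Max$ consists of the points joined to $\Id$ by more
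than one minimizer. The cut locus $\Cut$ consists of the points beyond which no minimizer
from $\Id$ can be continued as a minimizer.

Such problems are solved in two stages: one integrates the Hamiltonian system of
Pontryagin maximum principle, and then selects the optimal extremals. Mashtakov and
Sachkov~\cite{MS} addressed the first stage for SR problems on unimodular 3D Lie groups,
by proving Liouville integrability and superintegrability (see also the earlier
work~\cite{krug}). Bolsinov and Bao~\cite{BB} traced this integrability to the property
\begin{equation}\label{two}
\text{all coadjoint orbits of $G$ have dimension at most $2$.}
\end{equation}
The groups with this property are classified in~\cite{ACL}. The second stage is much
harder, and it has been completed only in individual problems, mostly by means of discrete
symmetries and estimates of special functions~\cite{survey}. So one would like to know in
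advance whether an integrable problem has an answer made of finitely many analytic pieces.

Subanalyticity of SR spheres is known under conditions that exclude or restrict abnormal
minimizers~\cite{AS,AGau}. It fails for quite simple attainable sets~\cite{LS} and for the
Martinet sphere~\cite{ABCK}. The larger log-exp category was used to describe spheres of
integrable Martinet structures~\cite{ABCK,BT} and a section of the Engel sphere~\cite{SP}.
Upper bounds for the number of switchings or oscillations of optimal trajectories were
found on $\operatorname{SO}(3)$~\cite{AGam}, on the Cartan group~\cite{ALS,AH} and on jet
spaces~\cite{BDM}. These works are the closest ones to ours. In a different direction,
tame or analytic integrals are known to restrict the topology of a closed Riemannian
manifold and the growth of the number of its geodesics~\cite{taim,CJ}.

We call a family of problems $(K_p,\varphi_p)$ \emph{bounded subanalytic} if the function
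$(p,u)\mapsto\varphi_p(u)$, $u\in K_p$, is globally subanalytic, and $K_p$, $\varphi_p$
are bounded uniformly in $p$. The family may consist of one problem. We prove the
following.
\begin{enumerate}
\item Under condition~\eqref{two}, every bounded subanalytic family has a log-exp value
function and a log-exp optimal synthesis (Th.~\ref{th:main}). No assumption is made on
abnormal or singular extremals, or on symmetries other than left translations.
\item If~\eqref{two} fails, then some bounded subanalytic family has a value function that
is not log-exp (Th.~\ref{th:conv}). Thus item 1 characterizes the groups~\eqref{two}.
\item There is a Liouville integrable and superintegrable SR structure, on a group with
coadjoint orbits of dimension at most 4, whose spheres, Maxwell set and cut locus belong
to no o-minimal structure (Th.~\ref{th:ex}).
\end{enumerate}

Let us recall the notions involved~\cite{vdD,DM94,DM96}. A structure is a class of subsets
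of the spaces $\R^m$ that contains the semialgebraic sets and is stable under Boolean
operations, products and projections. Hence it is stable under all first-order
constructions, such as closures, infima and limits. A map belongs to a structure if its
graph does, and a family of sets if its total space does. A structure is o-minimal if each
of its sets has finitely many connected components; this number is then bounded in each
family. We use two o-minimal structures: the globally subanalytic sets $\R_{\rm an}$,
called below \emph{subanalytic}, and the structure $\R_{\rm an,exp}$ of \emph{log-exp}
sets, generated by $\R_{\rm an}$ and the graph of $e^x$. We regard $G$ as a closed
analytic submanifold of some $\R^m$, so the group operations and the exponential map are
subanalytic on compact subanalytic sets. Facts (F1)--(F3) hold in both structures.
\begin{itemize}
\item[(F1)] The domain of a map is a finite disjoint union of connected analytic
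submanifolds, belonging to the structure, on which the map is analytic. Their number is
bounded in a family. The connected components of the sets of a family form a family.
\item[(F2)] A point can be chosen in each nonempty set of a family by a map belonging to
the structure. A bounded function of one variable has one-sided limits.
\item[(F3)] A continuous map is a trivial fibration over each part of a finite partition
of its image. A family of sets has finitely many topological types.
\item[(F4)] If $f(x,y)$ is subanalytic and integrable in $y\in\R$ for each $x$, then
$\int_\R f(x,y)\,dy$ is a log-exp function of $x$~\cite{CLR,CM}.
\item[(F5)] The function $\int_0^x e^{-t^2}dt$, $x>0$, is not log-exp~\cite[Sec.~5]{DMM}.
\end{itemize}

\section{Regularized problem\\ and Pontryagin maximum principle}\label{sec:reg}
In Sections~\ref{sec:reg}--\ref{sec:var} we study attainable sets of small control sets.
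We assume that $G$ is nonabelian and satisfies~\eqref{two}. Fix a Euclidean norm on $L$,
and let $K_p\subset\{|u|\le\eps\}$ be a subanalytic family of nonempty compact convex
sets. The number $\eps>0$ depends only on $G$ and the norm, and is chosen in
Section~\ref{sec:quad}.

In order to avoid abnormal and singular extremals, we replace the constraint $u\in K_p$ by
a penalty. For $\delta\in(0,1)$ put
$$
\ell(u)=\dist(u,K_p)^2+\delta|u|^2,
$$
and consider the problem
\begin{equation}\label{reg}
\dot q=qu,\quad q(0)=\Id,\quad q(1)=q_1,\qquad J=\int_0^1\ell(u)\,dt\to\min
\end{equation}
with arbitrary square integrable controls $u(t)\in L$. The functional $J$ is convex and
coercive, and weak convergence of controls implies uniform convergence of trajectories. So
minimizers exist. We call a trajectory \emph{short} if $J<4\delta\eps^2$; then
$\|u\|_{L^2}<2\eps$.

The differential $d\ell:L\to L^*$ is Lipschitzian and strongly monotone, thus it is a
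bi-Lipschitz bijection. Its inverse is $U=dH$, where $H(h)=\max_u(h(u)-\ell(u))$. The maps
$\ell$, $H$, $U$ are subanalytic jointly in their arguments and in $(p,\delta)$.

For a Lipschitzian curve $\xi:[0,1]\to L$, the trajectory $\exp(s\xi(t))\,q(t)$ has the
control
\begin{equation}\label{var}
u+\Ad_{q^{-1}}\Big(s\dot\xi-\frac{s^2}{2}[\xi,\dot\xi]+O(s^3)\Big),
\end{equation}
with the remainder uniform in $t$. Hence a minimizer of~\eqref{reg} satisfies
$\int_0^1 d\ell(u)(\Ad_{q^{-1}}\dot\xi)\,dt=0$ whenever $\xi(0)=\xi(1)=0$. This gives the
maximum principle in the form
\begin{equation}\label{pmp}
\dot q=qu,\qquad u=U(h),\qquad h=\mu\circ\Ad_q,
\end{equation}
for a constant $\mu\in L^*$. We call $\mu$ the momentum of the extremal; its components
are the right-invariant Hamiltonians. The vertical subsystem reads
\begin{equation}\label{vert}
\dot h=h([u,\cdot\,]),\qquad h(0)=\mu .
\end{equation}
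It is locally Lipschitzian and preserves the proper function $H$. So each $\mu$ determines
a unique extremal on $[0,1]$, its control is Lipschitzian, the map $\mu\mapsto q(1)$ is
locally Lipschitzian, and the maps $\mu\mapsto h(t)$ are locally bi-Lipschitz
homeomorphisms.

Given $(p,\delta)$, we call $\mu$ \emph{generic} if its coadjoint orbit is 2-dimensional
and, for almost all $t\in[0,1]$, the function $\ell$ is of class $C^2$ near $u(t)$.

\begin{lemma}\label{lem:appr}
Fix $p$.
\begin{itemize}
\item[$(1)$] If $q_1\in A(K_p)$, then for any $\delta$ there are short minimizers of
problem~\eqref{reg} with generic momenta and with endpoints arbitrarily close to $q_1$.
\item[$(2)$] Any sequence of short trajectories with $\delta\to0$ has a subsequence that
converges uniformly to a trajectory of~\eqref{sys} with $K=K_p$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) By (F1), the map $U$ is analytic outside a closed null set $\Sigma\subset L^*$. Since
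$U$ is bi-Lipschitz, $\ell$ is $C^2$ near $U(h)$ for $h\notin\Sigma$. For each $t$ the set
$\{\mu\mid h(t)\in\Sigma\}$ is null. By Fubini's theorem, almost every $\mu$ is generic.
As $\dim L^*=\dim G$, the endpoints of extremals with nongeneric momenta form a null set
in $G$.

A trajectory $q(t)$ of~\eqref{sys} ending at $q_1$ has $J\le\delta\eps^2$. For small
$\xi\in L$ the trajectories $\exp(t\xi)q(t)$ are short, and their endpoints fill a
neighborhood of $q_1$. Take a minimizer to any point of this neighborhood outside the
above null set.

(2) The controls are bounded in $L^2$, so a subsequence converges weakly to some $u$. We
have $\int_0^1\dist(u_j,K_p)^2dt\to0$, and this convex functional is weakly lower
semicontinuous. Thus $u(t)\in K_p$ almost everywhere.
\end{proof}

\section{Right-invariant Hamiltonians and quadratures}\label{sec:quad}
For an orthonormal basis $e=(e_1,\dots,e_n)$ of $L$ put
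$$
\Phi_e(a,\zeta)=\exp(\zeta)\,\sigma(a),\qquad \sigma(a)=\exp(a_1e_1+a_2e_2),
$$
where $a\in\R^2$ and $\zeta\in\spann(e_3,\dots,e_n)$. Define the linear map
$S(a):\R^2\to L$ by $S(a)\dot a=\dot\sigma\sigma^{-1}$. Orthonormal bases form a compact
set. So there is $r>0$ such that, for all $e$, the map $\Phi_e$ is a chart on the domain
$|a|<r$, $|\zeta|<r$, and in this domain
\begin{equation}\label{near}
\big|\Ad_{\exp\zeta}S(a)b-(b_1e_1+b_2e_2)\big|\le|b|/2,\qquad b\in\R^2 .
\end{equation}
We choose $\eps$ so that every trajectory from $\Id$ with $\int_0^1|u|\,dt\le2\eps$ stays
in each of these charts. This applies to all short trajectories.

Let $\mu$ have a 2-dimensional orbit. Its annihilator
$L_\mu=\{\xi\in L\mid\mu([\xi,L])=0\}$ has the least possible dimension $n-2$, so it is
abelian by the Duflo--Vergne theorem~\cite{DV}. Take $e$ with
$L_\mu=\spann(e_3,\dots,e_n)$. The quadruples $x=(p,\delta,\mu,e)$ of this kind form a
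subanalytic set. Denote by $q_x(t)$ the corresponding extremal.

For $q=\Phi_e(a,\zeta)$ we have $\mu\circ\Ad_q=\mu\circ\Ad_{\sigma(a)}=:h(a)$ and
\begin{equation}\label{w}
w:=\dot qq^{-1}=\Ad_qu=\dot\zeta+\Ad_{\exp\zeta}S(a)\dot a .
\end{equation}
Applying $\Ad_{\exp(-\zeta)}$, we rewrite~\eqref{pmp} as
$\dot\zeta+S(a)\dot a=\Ad_{\sigma(a)}U(h(a))$. By~\eqref{near}, $S(a)$ is injective and
its image is complementary to $L_\mu$. Thus, with the running cost $c$ added, we get the
system
\begin{equation}\label{red}
\dot a=X(a),\qquad \dot\zeta=Y(a),\qquad \dot c=\ell(U(h(a))),
\end{equation}
with zero initial conditions. Its right-hand side is Lipschitzian in $a$ and subanalytic
in $(x,a)$. The function $E(a)=H(h(a))$ is of class $C^1$, and
$$
dE(a)\,b=\mu\big([S(a)b,\Ad_{\sigma(a)}U(h(a))]\big)=\mu\big([S(a)b,S(a)X(a)]\big).
$$
The form $\mu([\cdot\,,\cdot])$ is nondegenerate on the image of $S(a)$. So $E$ is an
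integral of the planar field $X$, and $dE\ne0$ wherever $X\ne0$.

Let $\E$ be the set of $x$ for which $q_x$ is short and makes fewer than $n+1$ turns. The
last condition means that $a(t)$ is not a nonconstant periodic curve with least period
$T\le1/(n+1)$.

\begin{lemma}\label{lem:quad}
The set $\E$ and the map $(x,t)\mapsto q_x(t)$ on $\E\times[0,1]$ are log-exp.
\end{lemma}
\begin{proof}
Consider the solution of~\eqref{red} for those $t\ge0$ up to which $a$ stays in the disc
$|a|<r$. If $a(t)$ is nonconstant with least period $T$, restrict it to $t<(n+1)T$. We
show that the graphs of these solutions form a log-exp family. If $X(0)=0$, then
$a\equiv0$ and $\zeta$, $c$ are linear in $t$. So assume $X(0)\ne0$.

The set $\{a\mid |a|<r,\ E(a)=E(0),\ X(a)\ne0\}$ is a $C^1$ curve, and $X$ is tangent to
it. Its connected component $\Gamma$ through $0$ is the orbit of $0$. For a point $b\ne0$
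of the forward orbit, let $\Gamma_b$ be the open arc traced before the first arrival at
$b$, and put $\Gamma_0=\emptyset$. The arc $\Gamma_b$ is the component of
$\Gamma\setminus\{0,b\}$ that leaves $0$ in the direction $X(0)$, and $b$ lies on the
forward orbit exactly when it lies in the closure of this component. By (F1), the sets
$\Gamma$ and $\Gamma_b$ form subanalytic families.

Let $F$ be the constant $1$, a component of $Y$, or $\ell(U(h(a)))$. Let $\Gamma'$ be an
arc $\Gamma_b$, or the whole orbit $\Gamma$ if it is compact. Since
$|\dot a_i|=|X_i|$, the area formula gives
$$
I_F(\Gamma'):=\int_{\Gamma'}F\,dt=\sum_{i=1}^2\int_\R\
\sum_{a\in\Gamma',\ a_i=y,\ X_i(a)\ne0}\frac{F(a)\,|X_i(a)|}{|X(a)|^2}\ dy .
$$
The inner sum is taken over a subanalytic family of discrete sets. So it has a bounded
number of terms and is subanalytic in $(x,b,y)$. It is integrable in $y$, because $F$ is
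bounded on $\Gamma'$ and $\Gamma'$ is traced in finite time. By (F4), $I_F(\Gamma')$ is a
log-exp function of $(x,b)$.

The graph of the solution consists of the points $(t,a,\zeta,c)$ for which $a=b$ and
$t,\zeta,c$ are the numbers $I_F(\Gamma_b)+jI_F(\Gamma)$ for the corresponding $F$. Here
$j\in\{0,\dots,n\}$ if $\Gamma$ is compact, and the second term is absent otherwise. Hence
the graphs form a log-exp family.

Finally, $x\in\E$ if and only if this solution is defined on $[0,1]$, satisfies
$|\zeta|<r$ there, and has $c(1)<4\delta\eps^2$. In that case $q_x=\Phi_e(a,\zeta)$.
\end{proof}

\section{Second variation}\label{sec:var}
A short extremal may make very many turns when $\delta$ is small. We now bound the number
of turns of a minimizer, independently of $K_p$ and $\delta$. The test variation below is
the classical broken Jacobi field. Its construction from a linear relation between
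velocities is close to the second order test of Agrachev and Gamkrelidze for bang-bang
controls~\cite{AGam}.

\begin{lemma}\label{lem:turns}
If $q_x$ is a short minimizer of problem~\eqref{reg} and its momentum is generic, then
$x\in\E$.
\end{lemma}
\begin{proof}
For almost all $t$ the symmetric form
$$
B_t(\xi,\eta)=d^2\ell(u(t))\big(\Ad_{q(t)^{-1}}\xi,\Ad_{q(t)^{-1}}\eta\big),
\qquad \xi,\eta\in L,
$$
is defined, and it is bounded in $t$. On Lipschitzian curves in $L$ that vanish at $t=0$
and $t=1$ put
$$
Q(\xi,\eta)=\int_0^1\Big(B_t(\dot\xi,\dot\eta)-\mu([\xi,\dot\eta])\Big)dt .
$$
Integration by parts shows that $Q$ is symmetric. We have
$|\ell(u+v)-\ell(u)-d\ell(u)v|\le C|v|^2$ and $d\ell(u)\circ\Ad_{q^{-1}}=\mu$. So by
dominated convergence the variation~\eqref{var} changes $J$ by
$\frac{s^2}{2}Q(\xi,\xi)+o(s^2)$. Hence $Q\ge0$.

The curve $w=\Ad_qu$ is Lipschitzian, and $\dot w=\Ad_q\dot u$. Differentiating
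$d\ell(u)=h$ and using~\eqref{vert}, we get for almost all $t$
\begin{equation}\label{jac}
B_t(\dot w,\eta)=\dot h(\Ad_{q^{-1}}\eta)=\mu([w,\eta]),\qquad\eta\in L .
\end{equation}

Suppose that $a(t)$ is nonconstant with least period $T\le1/(n+1)$. Then it traces a
simple closed regular $C^1$ curve. By Hopf's theorem on turning tangents, $\dot a$ takes
both directions $(1,0)$ and $(-1,0)$ during each period. By~\eqref{near} and~\eqref{w},
the $e_1$-coordinate of $w$ has opposite signs at these two instants. So there are times
$t_j\in(jT,(j+1)T)$, $j=0,\dots,n$, such that
$$
w_j:=w(t_j)\in\Pi:=\spann(e_2,\dots,e_n).
$$
The same formulas give $w_j\notin L_\mu$, since $\dot a\ne0$. Notice that
$\mu([\Pi,\Pi])=0$, because $\Pi=\R e_2+L_\mu$.

The $n+1$ vectors $(1,w_j)$ lie in the $n$-dimensional space $\R\oplus\Pi$. Take numbers
$c_j$, not all zero, with $\sum c_j=0$ and $\sum c_jw_j=0$, and put
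$$
Z(t)=\sum_{j:\ t_j\le t}c_j\,(w(t)-w_j).
$$
This curve is Lipschitzian and vanishes outside $[t_0,t_n]$. By~\eqref{jac},
$$
Q(Z,\eta)=\sum_jc_j\int_{t_j}^1\mu([w_j,\dot\eta])\,dt=-\sum_jc_j\,\mu([w_j,\eta(t_j)]).
$$
All values $Z(t_j)$ lie in $\Pi$, thus $Q(Z,Z)=0$. As $Q\ge0$, it follows that
$Q(Z,\eta)=0$ for all $\eta$. The values $\eta(t_j)$ are arbitrary, so $c_jw_j\in L_\mu$
for each $j$. Then all $c_j$ vanish, a contradiction.
\end{proof}

\section{Finite optimal synthesis}
\begin{theorem}\label{th:main}
Let the coadjoint orbits of a connected Lie group $G$ have dimension at most $2$, and let
$(K_p,\varphi_p)$ be a bounded subanalytic family of problems~\eqref{sys},~\eqref{cost}.
\begin{itemize}
\item[$(1)$] The set $\mathcal A=\{(p,q_1)\mid q_1\in A(K_p)\}$ and the value function
$V_p(q_1)$ on $\mathcal A$ are log-exp.
\item[$(2)$] There is a log-exp map $\gamma:\mathcal A\times[0,1]\to G$ such that
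$\gamma(p,q_1,\cdot)$ is an optimal trajectory from $\Id$ to $q_1$.
\item[$(3)$] There is a number $N$ with the following properties. Each set $A(K_p)$ is a
union of at most $N$ connected analytic submanifolds on which $V_p$ is analytic. Each of
its points is reached by an optimal control that is analytic outside at most $N$ instants
of time.
\end{itemize}
\end{theorem}
\begin{proof}
First let $\varphi_p=0$, so that all trajectories are optimal. If $G$ is abelian, then
$A(K_p)=\exp K_p$, and one can take the trajectories $\exp(tu)$ with $u\in K_p$ chosen by
(F2). Let $G$ be nonabelian.

Assume that $K_p\subset\{|u|\le\eps\}$. By Lemmas~\ref{lem:appr} and~\ref{lem:turns}, a
point $q_1$ belongs to $A(K_p)$ if and only if for every $s>0$ the set
$$
\{x=(p,\delta,\mu,e)\in\E\mid\ \delta<s,\ |q_x(1)-q_1|<s\}
$$
is nonempty; the norm here is that of $\R^m\supset G$. By Lemma~\ref{lem:quad},
$\mathcal A$ is log-exp. Using (F2), choose a point $x(p,q_1,s)$ of this set by a log-exp
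map, and put
$$
\gamma(p,q_1,t)=\lim_{s\to+0}q_{x(p,q_1,s)}(t).
$$
The limit exists by (F2) and is log-exp. By item (2) of Lemma~\ref{lem:appr}, it is a
trajectory of~\eqref{sys}, and it ends at $q_1$.

For an arbitrary bounded family take an integer $k$ with $K_p/k\subset\{|u|\le\eps\}$ for
all $p$. Then $A(K_p)$ is the set of products of $k$ elements of $A(K_p/k)$, so
$\mathcal A$ is log-exp. Choose the factors by (F2) and concatenate the left translates of
the corresponding trajectories, each run $k$ times faster. This gives $\gamma$.

Now let $\varphi_p$ be arbitrary, with $\varphi_p\le C$. The group $G\times\R$ also
satisfies~\eqref{two}, and the sets
$$
\widehat K_p=\{(u,v)\in L\oplus\R\mid u\in K_p,\ \varphi_p(u)\le v\le C\}
$$
form a bounded subanalytic family of compact convex sets. We have
$V_p(q_1)=\min\{c\mid(q_1,c)\in A(\widehat K_p)\}$, and any trajectory to the point
$(q_1,V_p(q_1))$ projects to an optimal trajectory in $G$. This proves items (1) and (2).
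Item (3) follows from them by (F1).
\end{proof}

\begin{corollary}\label{cor}
Let $G$ satisfy~\eqref{two}. For any left-invariant SR structure on $G$ and any $R>0$ the
following holds.
\begin{itemize}
\item[$(1)$] The distance $d$ is log-exp on $B_R$.
\item[$(2)$] The spheres of radius at most $R$ and the sets $\Max\cap B_R$,
$\Cut\cap B_R$ are log-exp. In particular, they are finite unions of connected analytic
submanifolds.
\item[$(3)$] These spheres have finitely many topological types. Each sufficiently small
ball is homeomorphic to the cone over its sphere.
\item[$(4)$] Each point of $B_R$ is joined to $\Id$ by a piecewise analytic minimizer, and
the number of pieces is bounded on $B_R$.
\end{itemize}
\end{corollary}
\begin{proof}
Items (1) and (4) are special cases of Th.~\ref{th:main}. Write $q'\preceq q$ if
$d(q')+d(q'^{-1}q)=d(q)$. Then $q\in\Max$ if and only if there are distinct
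$q',q''\preceq q$ with $d(q')=d(q'')$. Further, $q\in B_R$ lies outside $\Cut$ if and only
if $q\preceq q'$ for some $q'\in B_{R+1}\setminus\{q\}$. This gives item (2). For item (3)
apply (F3) to $d:B_R\to[0,R]$. For small $\rho$ the set $B_\rho\setminus\{\Id\}$ is
homeomorphic to $\{d=\rho\}\times(0,\rho]$, and $B_\rho$ is its one-point
compactification.
\end{proof}

\section{Coadjoint orbits of higher dimension}
If an orbit has dimension at least 4, then one degree of freedom can serve as a clock for
another one. In this way a nonautonomous linear equation enters a left-invariant problem.

\begin{theorem}\label{th:conv}
If a connected Lie group $G$ has a coadjoint orbit of dimension at least $4$, then there
is a bounded semialgebraic family of problems~\eqref{sys},~\eqref{cost} on $G$ for which
the function $(p,q_1)\mapsto V_p(q_1)$ is not log-exp.
\end{theorem}
\begin{proof}
Take $\mu\in L^*$ and a basis $e_1,\dots,e_n$ of $L$ such that
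$\mu([e_1,e_2])=\mu([e_3,e_4])=1$ and $\mu([e_i,e_j])=0$ for $i\in\{1,2\}$,
$j\in\{3,4\}$. For $k\ge1$, $\theta\in[0,1]$ and $v\in[-1,1]^2$ put
$$
b(\theta)=\frac{k^2\theta^2+k}{8k^2}\in\Big(0,\frac14\Big],\qquad
f(\theta,v)=\frac{v_1^2}{8k^2}+\frac{(v_2-\theta v_1)^2}{2-4b(\theta)} .
$$
For $\eta\in(0,1]$ and $s\in(0,s_0]$ let $K$ be the set of the vectors $u$ below, and
define $\varphi$ on it:
$$
u=s\big(e_1+\theta e_2+\eta v_1e_3+\eta v_2e_4\big),\qquad
\varphi(u)=\mu(u)+s^2\Big(\frac{\theta^2}{2}+\eta^2f(\theta,v)\Big).
$$
Here $s_0$ is so small that all sets $A(K)$ lie in a compact part of an exponential chart.
The Hessian of $f$ in $v$ is positive definite. So for each $k$ the function $\varphi$ is
convex for all small $\eta$, since the Schur complement of the $v$-block in the Hessian of
$\theta^2/2+\eta^2f$ is $1+O(\eta^2)$. The triples $p=(k,\eta,s)$ with convex $\varphi$
give a bounded semialgebraic family. Suppose that its value function is log-exp.

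For $\beta>0$ and $\xi=\sum\xi_ie_i$ put
$$
\psi(\xi)=\tfrac12(\xi_1\xi_2+\xi_3\xi_4-\xi_3^2)+2\beta\eta\xi_3-\tfrac16 .
$$
Then the following function of $(k,\eta,s,\beta)$ is log-exp:
$$
W=\inf_{q\in A(K)}\Big(\frac{V_p(q)-\mu(\log q)}{s^2}-\psi\Big(\frac{\log q}{s}\Big)\Big).
$$
It is an infimum over all controls $\theta(t)$, $v(t)$, with a free endpoint. Put
$\xi(t)=s^{-1}\int_0^tu$, $x(t)=\int_0^tv_1$ and $y=v_2-tv_1$. Uniformly in the controls,
$$
\log q(1)=s\,\xi(1)+\frac{s^2}{2}\int_0^1[\xi,\dot\xi]\,dt+O(s^3).
$$
Since $\xi_1=t$ and $\xi_3=\eta x$, integration by parts gives
$$
\frac12\int_0^1\mu([\xi,\dot\xi])\,dt
=\int_0^1\Big(t\theta+\eta^2xy-\frac{\eta^2x^2}{2}\Big)dt
-\frac12(\xi_1\xi_2+\xi_3\xi_4-\xi_3^2)\Big|_{t=1}.
$$
Therefore
$$
\lim_{s\to0}\frac{W}{\eta^2}=\inf_{\theta,v}\Big(\int_0^1
\Big(\frac{(\theta-t)^2}{2\eta^2}+f(\theta,v)-xy+\frac{x^2}{2}\Big)dt-2\beta x(1)\Big).
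$$
The function $f$ is Lipschitzian in $\theta$, so imposing $\theta=t$ changes this infimum
by $O(\eta^2)$. Its limit as $\eta\to0$ is thus the log-exp function
$$
W_0(k,\beta)=\inf\Big(\int_0^1\Big(\frac{\dot x^2}{8k^2}+\frac{y^2}{2-4b(t)}-xy
+\frac{x^2}{2}\Big)dt-2\beta x(1)\Big),
$$
where $x(0)=0$, $|\dot x|\le1$ and $|y+t\dot x|\le1$.

Omit the two inequalities for a moment. Minimization in $y$ gives $y=(1-2b)x$, and the
integrand becomes $(\dot x^2+(k^2t^2+k)x^2)/(8k^2)$. The minimizer solves
$\ddot x=(k^2t^2+k)x$, so it is a multiple of
$$
x_*(t)=e^{kt^2/2}\int_0^te^{-k\tau^2}d\tau .
$$
It depends linearly on $\beta$, hence it satisfies the omitted inequalities for small
$\beta$. For such $\beta$ we get $W_0=-8k^2\beta^2/\Lambda(k)$, where
$$
\Lambda(k)=\frac{\dot x_*(1)}{x_*(1)}
=k+\sqrt k\,e^{-k}\Big(\int_0^{\sqrt k}e^{-\tau^2}d\tau\Big)^{-1}.
$$
Taking the limit of $W_0/\beta^2$ as $\beta\to0$, we see that $\Lambda$ is log-exp on
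$[1,\infty)$. This contradicts (F5).
\end{proof}

\section{Superintegrability without finiteness}
Theorem~\ref{th:conv} uses parameters and excludes only the log-exp category. We now give
a single integrable SR structure for which no o-minimal description exists. On $\R^7$ with
coordinates $x,z,v\in\R$ and $y=y_1+iy_2$, $w=w_1+iw_2\in\C$ take the orthonormal frame
$$
f_0=\partial_x+y_1\partial_{w_1}+y_2\partial_{w_2}+\frac{|y|^2}{2}\partial_v,\qquad
f_1=\partial_{y_1}-\frac{y_2}{2}\partial_z,\qquad
f_2=\partial_{y_2}+\frac{y_1}{2}\partial_z .
$$
Put $f_{2+j}=\partial_{w_j}+y_j\partial_v$ for $j=1,2$, $f_5=\partial_z$ and
$f_6=\partial_v$. The nonzero Lie brackets are
$$
[f_j,f_0]=f_{2+j},\qquad [f_j,f_{2+j}]=f_6\quad(j=1,2),\qquad [f_1,f_2]=f_5 .
$$
So $f_0,\dots,f_6$ is a left-invariant frame on a Carnot group $G_7=\R^7$ of step 3, with
$\Id=0$ and with dilations of weights $1,1,2,2,3$ in $x,y,w,z,v$. It is a central
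extension of an Engel-type group of~\cite{BLP}. The fields $f_0,f_3,\dots,f_6$ span an
abelian ideal of codimension 2, and the generic coadjoint orbits have dimension 4.

Let $h_i$ be the Hamiltonians of the fields $f_i$, and put
$$
H=\tfrac12(h_0^2+h_1^2+h_2^2),\qquad M=h_6(h_1h_4-h_2h_3)+\tfrac12h_5(h_3^2+h_4^2).
$$
Then $\{h_0,M\}=0$, $\{h_1,M\}=-h_6^2h_2$ and $\{h_2,M\}=h_6^2h_1$. Thus $\{H,M\}=0$, and
\begin{equation}\label{indep}
\frac{\partial(H,M)}{\partial(h_1,h_2)}=-h_6(h_1h_3+h_2h_4)\not\equiv0 .
\end{equation}
As in~\cite{MS}, a system with $n$ degrees of freedom is called superintegrable if it has
$2n-k$ independent integrals whose Poisson brackets are functions of these integrals and
form a matrix of generic rank $2n-2k$.

\begin{theorem}\label{th:ex}
\begin{itemize}
\item[$(1)$] The SR geodesic flow on $G_7$ is Liouville integrable and superintegrable,
with polynomial integrals.
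\item[$(2)$] For every $N$, any ball $B_R$ contains a segment parallel to the $z$-axis
that meets each of the sets $\Max$ and $\Cut$ in at least $N$ connected components.
\item[$(3)$] Any structure that contains the unit sphere of $G_7$ contains the set $\Z$.
\end{itemize}
Hence no o-minimal structure contains a sphere of $G_7$ of positive radius, or one of the
sets $\Max\cap B_R$, $\Cut\cap B_R$, or an optimal synthesis on $B_R$.
\end{theorem}
\begin{proof}
The functions $H$, $M$ and the momenta of the five cyclic coordinates $x,w_1,w_2,z,v$ are
in involution, and they are independent by~\eqref{indep}. Further, $h_1,\dots,h_4$ are
coordinates on each coadjoint orbit with $h_6\ne0$, and on it $h_5$, $h_6$ and
$h_0h_6-(h_3^2+h_4^2)/2$ are constant. So by~\eqref{indep} the functions $H$, $M$ are
independent on such an orbit, and therefore independent of the seven right-invariant
Hamiltonians. The brackets of these nine integrals are linear in them and have generic
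rank 4. Item (1) follows, with $k=5$.

Now we study minimizers close to the $x$-axis. For $\eps>0$, $\Omega>\pi$ and $\rho\ge0$
consider the point
$$
q(\eps,\Omega,\rho):\qquad x=1,\quad y=0,\quad w=\eps\rho,\quad z=\eps^2\Omega/2,\quad
v=\eps^2/2 .
$$
We use the time interval $[-\frac12,\frac12]$, and all integrals below are taken over it.
Write a horizontal curve to this point as $x=t+\frac12+\eps\xi$, $y=\eps\eta$, where $\xi$
is real, $\eta$ is complex, and both lie in the Sobolev space $H_0^1$. Its energy is
$1+\eps^2\int(\dot\xi^2+|\dot\eta|^2)$. So SR minimizers correspond to solutions of the
problem
\begin{equation}\tag{$P_\eps$}
\begin{gathered}
\int(\dot\xi^2+|\dot\eta|^2)\to\min,\\
\int\eta\,(1+\eps\dot\xi)=\rho,\qquad \int|\eta|^2(1+\eps\dot\xi)=1,\qquad
\int\Im(\bar\eta\dot\eta)=\Omega .
\end{gathered}
\end{equation}
This problem makes sense for $\eps=0$ as well, and then its solutions have $\xi=0$. A pair
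$(0,\eta)$ admissible for $P_0$ is admissible for all $P_\eps$. A weak limit of pairs
admissible for $P_\eps$, $\eps\to0$, is admissible for $P_0$. Consequently, if $P_0$ has
an admissible pair, then $\min P_\eps\to\min P_0$, and any sequence of solutions of
$P_\eps$, $\eps\to0$, has a subsequence converging to a solution of $P_0$. The convergence
is strong, since the norms converge. If $P_0$ has no admissible pair, then
$\min P_\eps\to\infty$.

Substitute $\eta=e^{i\Omega t}\psi$ in $P_0$. The constraints become
\begin{equation}\label{con}
\int e^{i\Omega t}\psi=\rho,\qquad\int|\psi|^2=1,\qquad\int\Im(\bar\psi\dot\psi)=0,
\end{equation}
and the cost becomes $\Omega^2+\pi^2+D(\psi)$, where
$D(\psi)=\int(|\dot\psi|^2-\pi^2|\psi|^2)$. The Hermitian form $D$ is nonnegative, with
kernel $\C\cos\pi t$. Put
$$
m(\Omega)=\sqrt2\int e^{i\Omega t}\cos\pi t
=\frac{2\sqrt2\,\pi\cos(\Omega/2)}{\pi^2-\Omega^2} .
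$$
The zeros of $m$ in $(\pi,\infty)$ are $\Omega_j=(2j+1)\pi$, $j\ge1$. For $\rho=0$ we get
$$
\lim_{\eps\to0}\frac{d(q(\eps,\Omega,0))^2-1}{\eps^2}=\Omega^2+\pi^2
\quad\Longleftrightarrow\quad\Omega\in\{3\pi,5\pi,\dots\}.
$$
The function $d$ is recovered from the unit sphere by dilations, so item (3) follows.

To prove item (2), we solve $P_0$ in two cases. In both of them the solutions have the
form $\eta=A_0+A_+e^{i(\Omega+\pi)t}+A_-e^{i(\Omega-\pi)t}$ with $A_\pm\ne0$. Then the
functions $1$, $i$, $\eta$, $i\dot\eta$ are linearly independent over $\R$, which means
that the differentials of the four real constraints are independent. By strong
convergence, the same holds at all solutions of $P_\eps$ for small $\eps$. In other words,
the corresponding SR minimizers are not abnormal.

\emph{Case A: $\rho=|m(\Omega)|>0$.} Problem $P_0$ has the unique solution
$\psi=\pm\sqrt2\cos\pi t$, with the sign of $m(\Omega)$. The quadratic form
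$$
\int\dot\xi^2+D(e^{-i\Omega t}\eta)
=\int\big(\dot\xi^2+|\dot\eta|^2-2\Omega\Im(\bar\eta\dot\eta)+(\Omega^2-\pi^2)|\eta|^2\big)
$$
is its Lagrange function. This form is nonnegative and is a compact perturbation of the
square of the norm. The first constraint is injective on its kernel, because
$m(\Omega)\ne0$. So the form is coercive on the tangent space to the constraints, and the
solution is a nondegenerate zero of the Lagrange multiplier system. By the implicit
function theorem and strong convergence, for small $\eps$ the problem $P_\eps$ has a
unique solution, which is nondegenerate as well. Thus $q(\eps,\Omega,\rho)\notin\Max$.

Fix such an $\eps$ and vary the endpoint in $G_7$. The minimizers to nearby points
converge strongly to the unique minimizer just found. So each of them is the only solution
of the Lagrange multiplier system close to it. A slight prolongation of this geodesic,
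rescaled to unit time, is such a solution, and therefore is a minimizer. Thus
$q(\eps,\Omega,\rho)\notin\Cut$.

\emph{Case B: $\Omega=\Omega_j$, and $\rho>0$ is small.} The function
$\chi=e^{-i\Omega t}+i(-1)^j\sin\pi t$ vanishes at $t=\pm\frac12$ and satisfies
$-\ddot\chi-\pi^2\chi=(\Omega^2-\pi^2)e^{-i\Omega t}$. Hence
$D(\psi,\chi)=(\Omega^2-\pi^2)\int e^{i\Omega t}\psi$, and in particular
$\kappa=\int e^{i\Omega t}\chi>0$. By the Cauchy--Schwarz inequality and the equality
$m(\Omega)=0$, the minimum of $D$ under the first constraint in~\eqref{con} is attained
exactly at
$$
\psi=\tau\chi+\alpha\cos\pi t,\qquad \tau=\rho/\kappa,\quad\alpha\in\C .
$$
We have $\int\chi\cos\pi t=0$ and $\int\dot\chi\cos\pi t=i(-1)^j\pi/2$. So the other two
constraints read
$$
\frac{|\alpha|^2}{2}=1-\tau^2\int|\chi|^2,\qquad
(-1)^j\pi\Re\alpha=-\tau\int\Im(\bar\chi\dot\chi).
$$
For small $\rho$ they have exactly two solutions $\alpha$, $\bar\alpha$, which are not
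real. These give all solutions of $P_0$, and $A_\pm=(\alpha\pm(-1)^j\tau)/2\ne0$.

The involution $(\xi(t),\eta(t))\mapsto(-\xi(-t),\bar\eta(-t))$ preserves each problem
$P_\eps$ and interchanges the two solutions of $P_0$. So for small $\eps$ it fixes no
solution of $P_\eps$, and $q(\eps,\Omega,\rho)\in\Max$. If this point were not in $\Cut$,
there would be two different minimizers from $\Id$ with a common final arc. Each of them
contains an arc that is not abnormal, so both are normal and hence analytic, which is
impossible. Thus $q(\eps,\Omega,\rho)\in\Cut$.

Given $N$, take $\rho>0$ so small that Case B applies to $\Omega_1,\dots,\Omega_N$ and the
equation $|m(\Omega)|=\rho$ has a root between any two consecutive ones. For small $\eps$
the segment $\{q(\eps,\Omega,\rho)\mid\Omega_1\le\Omega\le\Omega_N\}$ contains $N$ points
of $\Max\cap\Cut$, separated by points outside $\Max\cup\Cut$. A dilation moves it into
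$B_R$. This proves item (2).

Segments form a semialgebraic family, so item (2) excludes $\Max\cap B_R$ and
$\Cut\cap B_R$ from any o-minimal structure. Item (3) and the dilations exclude the
spheres. Finally, an optimal synthesis on $B_R$ determines $d$ there, as the speed
$(\dot x^2+|\dot y|^2)^{1/2}$ of its trajectories.
\end{proof}

\section{Conclusion}
We have shown that a connected Lie group has coadjoint orbits of dimension at most two if
and only if all bounded subanalytic families of convex left-invariant problems on it have
log-exp value functions. So the property behind the integrability results of~\cite{MS}
also makes the selection of minimizers a finite problem, while integrability alone does
not. Theorem~\ref{th:main} applies, in particular, to:
\begin{itemize}
\item all 3D Lie groups and their products with abelian groups, including the group
$\R^2\times\operatorname{SO}(3)$ of the rolling sphere problem,
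\item the Cartan group,
\item all groups with an abelian ideal of codimension one, such as the Engel group and the
jet spaces of functions of one variable.
\end{itemize}
On these groups it covers SR problems and sub-Finsler problems with subanalytic norms, in
any ball. It also covers time-optimal problems with drift up to any fixed time $T$: take
the family $tK$, $0\le t\le T$. In all these problems an optimal control can be chosen
without chattering.

The proof gives no explicit bound for the number of strata, and it would be useful to have
one. Another question is which groups admit a finite synthesis in o-minimal structures
larger than $\R_{\rm an,exp}$. Theorem~\ref{th:ex} excludes the group $G_7$, but our
arguments do not decide, for example, the case of the 5-dimensional Heisenberg group with
an arbitrary semialgebraic convex control set.

\begin{thebibliography}{99}
\bibitem{ABCK} A.~Agrachev, B.~Bonnard, M.~Chyba, I.~Kupka, Sub-Riemannian sphere in
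Martinet flat case, {\em ESAIM Control Optim. Calc. Var.} 2 (1997), 377--448.

\bibitem{AGam} A.~Agrachev, R.~Gamkrelidze, Symplectic geometry for optimal control, in:
{\em Nonlinear Controllability and Optimal Control}, Dekker, 1990, 263--277.

\bibitem{AGau} A.~Agrachev, J.-P.~Gauthier, On the subanalyticity of
Carnot--Carath\'eodory distances, {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18
(2001), 359--382.

\bibitem{AS} A.~Agrachev, A.~Sarychev, Sub-Riemannian metrics: minimality of abnormal
geodesics versus subanalyticity, {\em ESAIM Control Optim. Calc. Var.} 4 (1999), 377--403.

\bibitem{AH} A.~Ardentov, E.~Hakavuori, Cut time in the sub-Riemannian problem on the
Cartan group, {\em ESAIM Control Optim. Calc. Var.} 28 (2022).

\bibitem{ALS} A.~Ardentov, E.~Le~Donne, Yu.~Sachkov, Sub-Finsler geodesics on the Cartan
group, {\em Regul. Chaotic Dyn.} 24 (2019), 36--60.

\bibitem{ACL} D.~Arnal, M.~Cahen, J.~Ludwig, Lie groups whose coadjoint orbits are of
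dimension smaller or equal to two, {\em Lett. Math. Phys.} 33 (1995), 183--186.

\bibitem{BB} A.~Bolsinov, J.~Bao, A note about integrable systems on low-dimensional Lie
groups and Lie algebras, {\em Regul. Chaotic Dyn.} 24 (2019), 266--280.

\bibitem{BT} B.~Bonnard, E.~Tr\'elat, On the role of abnormal minimizers in sub-Riemannian
geometry, {\em Ann. Fac. Sci. Toulouse Math.} (6) 10 (2001), 405--491.

\bibitem{BLP} A.~Bravo-Doddoli, E.~Le~Donne, N.~Paddeu, Symplectic reduction of the
sub-Riemannian geodesic flow for metabelian nilpotent groups, arXiv:2211.05846.

\bibitem{BDM} A.~Bravo-Doddoli, R.~Montgomery, Geodesics in jet space, {\em Regul. Chaotic
Dyn.} 27 (2022), 151--182.

\bibitem{CJ} X.~Chen, X.~Jiang, A proof of the analytic entropy conjecture,
arXiv:2610.14065.

\bibitem{CM} R.~Cluckers, D.~J.~Miller, Stability under integration of sums of products of
real globally subanalytic functions and their logarithms, {\em Duke Math. J.} 156 (2011),
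311--348.

\bibitem{CLR} G.~Comte, J.-M.~Lion, J.-P.~Rolin, Nature log-analytique du volume des
sous-analytiques, {\em Illinois J. Math.} 44 (2000), 884--888.

\bibitem{vdD} L.~van~den~Dries, {\em Tame Topology and O-minimal Structures}, Cambridge
University Press, 1998.

\bibitem{DMM} L.~van~den~Dries, A.~Macintyre, D.~Marker, Logarithmic-exponential power
series, {\em J. London Math. Soc.} 56 (1997), 417--434.

\bibitem{DM94} L.~van~den~Dries, C.~Miller, On the real exponential field with restricted
analytic functions, {\em Israel J. Math.} 85 (1994), 19--56.

\bibitem{DM96} L.~van~den~Dries, C.~Miller, Geometric categories and o-minimal structures,
{\em Duke Math. J.} 84 (1996), 497--540.

\bibitem{DV} M.~Duflo, M.~Vergne, Une propri\'et\'e de la repr\'esentation coadjointe
d'une alg\`ebre de Lie, {\em C. R. Acad. Sci. Paris} 268 (1969), A583--A585.

\bibitem{krug} B.~Kruglikov, Examples of integrable sub-Riemannian geodesic flows,
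{\em J. Dynam. Control Systems} 8 (2002), 323--340.

\bibitem{LS} S.~\L ojasiewicz Jr., H.~Sussmann, Some examples of reachable sets and
optimal cost functions that fail to be subanalytic, {\em SIAM J. Control Optim.} 23
(1985), 584--598.

\bibitem{MS} A.~Mashtakov, Yu.~Sachkov, Superintegrability of sub-Riemannian problems on
unimodular 3D Lie groups, arXiv:1405.1716.

\bibitem{survey} Yu.~Sachkov, Left-invariant optimal control problems on Lie groups that
are integrable by elliptic functions, {\em Russian Math. Surveys} 78 (2023), 65--163.

\bibitem{SP} Yu.~Sachkov, A.~Popov, Sub-Riemannian Engel sphere, {\em Dokl. Math.} 104
(2021).

\bibitem{taim} I.~Taimanov, Tame integrals of motion and o-minimal structures,
arXiv:math/0211292.
\end{thebibliography}

\end{document}
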